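# Global convergence of multiscale consensus-based optimization for multi-level problems, with two particles per swarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence is established for a multiscale consensus-based optimization (CBO) algorithm for nonconvex problems with any number of levels. It is first shown that the weights proposed by Herty, Huang, Kalise and Kouhkouh cannot identify bi-level solutions in general. Each particle is therefore weighted with the response of its own followers. The resulting algorithm, posed on boxes, is proved to converge to the global solution from arbitrary initial positions. The time step is fixed, the consensus point is not rescaled, and two particles per swarm suffice. The objectives are smooth and the solution is nondegenerate, but the responses may be multivalued and discontinuous elsewhere. With constant additive noise, a polynomial separation of time scales is sufficient, and cannot be avoided for arbitrary initial positions. With decreasing additive noise, an $L$-level problem is solved to accuracy $\varepsilon$ with $(\log 1/\varepsilon)^{L+o(1)}$ function evaluations.

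## 1. Introduction

In a multi-level problem, each decision maker optimizes while anticipating the optimal reaction of those who decide later. The basic case is the bi-level problem
$$
\min_x F(x,y)\qquad\text{s.t.}\qquad y\in\operatorname*{argmin}_{y'}G(x,y'),\tag{1.1}
$$
where a leader chooses $x$ and a follower responds with $y$. If $G(x,\cdot)$ is nonconvex, evaluating a single decision of the leader is already a global optimization problem. Moreover, the response can jump as $x$ varies, so the leader faces a discontinuous cost even for analytic data.

These difficulties recur at each further level. Gradient methods for three or more levels [18, 11] aim at stationary points. The nested Monte Carlo search of [15] is analyzed for unique responses, in the limit of infinitely many samples and iterations.

CBO [16] is a derivative-free particle method for global optimization. Its convergence is usually proved in the mean-field limit and then transferred to large swarms [9, 4]. Variants with non-degenerate noise allow infinite time horizons [14, 3, 8]. Direct analyses of finite swarms rely on conditions on the initial data or on the size of the swarm [12, 6].

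For hierarchical problems, Borghi, Huang and Qiu [5] proved mean-field convergence in the min-max case $G=-F$, assuming a unique and Lipschitz response. Their particle approximation is justified in [19]. The works [10, 7] treat the minimization of one function over the minimizers of another, where there is no response to anticipate.

Our starting point is the multiscale method of Herty, Huang, Kalise and Kouhkouh [1], in which every leader particle carries its own, faster swarm of followers. Their theorem is an averaging principle, obtained when the followers' consensus point is multiplied by a small factor $\kappa$. See [13] for a McKean–Vlasov counterpart. They leave open the convergence to the global solution, the analysis for larger $\kappa$, and the relations needed between the swarm sizes and between the time horizons. To our knowledge, no CBO method has been proved to solve the general problem (1.1), or problems with more levels.

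**Contributions.** We answer these questions for the time-discrete algorithm, after a necessary correction.

1. The weights of [1] ignore the effect of the leader's decision on the response. That method therefore fails on a quadratic problem, for every choice of parameters (Proposition 2.1).
2. With corrected weights and $\kappa=1$, the method converges to the global solution at every depth $L$, for any fixed swarm sizes of at least two (Theorems 3.2 and 4.2). No convexity, mean-field limit or condition on the initial positions is needed, and the responses may jump.
3. With constant additive noise, the error bound holds uniformly in time after a polynomial number of steps, and a polynomial number is needed (Proposition 5.1). With decreasing noise, the total cost is $(\log1/\varepsilon)^{L+o(1)}$. Up to powers of $\log\log(1/\varepsilon)$, this is the cost of nesting $L$ linearly convergent solvers on a strongly convex problem.

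**Organization.** Section 2 recalls the model and identifies the obstruction. Section 3 gives the modified algorithm and the bi-level theorem, and Section 4 treats any number of levels. Section 5 discusses the parameters and Section 6 concludes. Appendix A analyzes one swarm, and Appendix B proves the main results.

## 2. The multiscale CBO method

### 2.1. The standard CBO step

Let $Q\subset\mathbb R^d$ be a box, that is, a product of compact intervals of positive length, and let $\Pi$ be the projection onto $Q$. A swarm consists of $M\ge2$ particles $Y_n^1,\dots,Y_n^M\in Q$. Given weights $\pi_n^j\ge0$ with sum one, its consensus point is $v_n=\sum_j\pi_n^jY_n^j$, and it moves by
$$
Y^j_{n+1}=\Pi\Big(Y^j_n-a\,(Y^j_n-v_n)+s\,\operatorname{diag}\big(\theta_n+|Y^j_{n,i}-v_{n,i}|\big)_{i\le d}\;\xi^j_{n+1}\Big).\tag{2.1}
$$
Here the $\xi_n^j$ are independent standard Gaussian vectors, $a=\lambda\Delta t$ and $s=\sigma\sqrt{\Delta t}$. We call the deterministic number $\theta_n\in(0,1]$ the *noise floor*. Apart from $\Pi$, and for a constant floor, this is the update in [1, Algorithm 1] with $\kappa=1$ and a truncation radius exceeding the sides of $Q$.

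We assume throughout that
$$
0<a\le1,\qquad s>0,\qquad \mathbb E\log|1-a+s\xi|<0\quad\text{for }\xi\sim\mathcal N(0,1).\tag{2.2}
$$
The expectation equals $-(\lambda+\sigma^2/2)\Delta t+o(\Delta t)$, so (2.2) holds for all $\lambda,\sigma>0$ when $\Delta t$ is small. It also holds for the values $\lambda=1$, $\sigma=2$, $\Delta t=0.1$ used in [1], since then $\mathbb E|1-a+s\xi|\approx0.944<1$. The usual condition $2\lambda>\sigma^2$ is not required.

### 2.2. The coupled CBO model

In [1], the followers of the leader particle $X^i$ minimize $G(X^i,\cdot)$ and produce a response $y^i$. The particle $X^i$ is then attracted to a time average of
$$
\frac{\sum_jX^j\,e^{-\alpha F(X^j,\,y^i)}}{\sum_je^{-\alpha F(X^j,\,y^i)}}.\tag{2.3}
$$
Thus all competitors $X^j$ are compared against the same response.

**Proposition 2.1.** *The singularly perturbed system, the averaged system and Algorithm 1 of [1] are unchanged when a function of $y$ alone is added to $F$. In particular, let*
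$$
F_\pm(x,y)=x^2+(y\mp1)^2,\qquad G(x,y)=(y-x)^2,\qquad x,y\in\mathbb R.
$$
*For any parameters and initial law, the output $(X,Y)$ of that algorithm satisfies $\mathbb E[|X-x^*|+|Y-y^*|]\ge1$ on at least one of these two problems, where $(x^*,y^*)$ is its solution.*

*Proof.* The function $F$ enters only through quotients of the form (2.3), including in the final output. A factor depending on the common second argument cancels. Since $F_+-F_-$ depends only on $y$, the two outputs have the same law. The solutions are $\pm(\frac12,\frac12)$, so the two expected errors add up to at least $2$. ∎

The quotient (2.3) approximates a best reply to a frozen follower, which is the condition for a Nash equilibrium. The bi-level tests in [1] do not reveal this, because in all six of them $x^*$ also minimizes $F(\cdot,y^*)$. The same distinction arises for nested extremum seeking [17].

## 3. Implementation and convergence of the modified CBO model

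### 3.1. The algorithm

We replace $F(X^j,y^i)$ in (2.3) by $F(X^j,y^j)$. Weighting a particle with its own response is natural for nested methods, and is used for min-max problems in [5].

It is convenient to write the algorithm at once for $L$ levels. Level $\ell$ has a box $Q_\ell\subset\mathbb R^{d_\ell}$, an objective $F_\ell\in C^\infty(\mathbb R^{d_1+\dots+d_L})$, a swarm size $M_\ell\ge2$, and parameters $(a_\ell,s_\ell)$ satisfying (2.2). These data are fixed from now on. The decisions taken before level $\ell$ form a vector $z\in P_\ell:=Q_1\times\dots\times Q_{\ell-1}$, which is empty for $\ell=1$. Problem (1.1) corresponds to $L=2$, $F_1=F$, $F_2=G$.

> **Algorithm 1:** $\mathsf{Solve}_\ell(z)$.
>
> 1. If $\ell=L+1$, return the empty vector. Otherwise place $Y_0^1,\dots,Y_0^{M_\ell}$ anywhere in $Q_\ell$.
> 2. For $n=0,\dots,T_\ell$:
>    - compute $w_n^j=\mathsf{Solve}_{\ell+1}(z,Y_n^j)$ for each $j$;
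>    - set $\pi_n^j\propto\exp\big(-\alpha_\ell F_\ell(z,Y_n^j,w_n^j)\big)$;
>    - if $n<T_\ell$, move the particles by (2.1), with fresh noise.
> 3. Return $\sum_j\pi^j_{T_\ell}\,(Y^j_{T_\ell},w^j_{T_\ell})$.

The output of the method is that of $\mathsf{Solve}_1$. The initial positions in each call may depend measurably on everything computed earlier. This covers the warm start of [1], where followers resume from their last positions, as well as a start with all particles at one point. The moving average used in [1] is not needed.

### 3.2. The scales

The scales are set by an accuracy parameter $\delta$, an integer $k$, and a confidence parameter $\Lambda$:
$$
\delta_\ell=\delta^{\,k^{\ell-1}},\qquad \alpha_\ell\ge\delta_\ell^{-k},\qquad(\log\log\tfrac1\delta)^2\le\Lambda\le(\log\tfrac1\delta)^2.\tag{3.1}
$$
Each level uses one of the following two schedules.

- **(C) Constant floor.** Take $\theta_n=\delta_\ell$ and any $T_\ell\ge\delta_\ell^{-k}$. If some level uses (C), we set $\Lambda=(\log\frac1\delta)^2$.
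- **(D) Decreasing floor.** Take $\theta_n=\max\{\delta_\ell,\ \Lambda^{-2}\exp(-n/\Lambda^{k})\}$ and $T_\ell=\lceil\Lambda^k\log(1/\delta_\ell)\rceil$.

Level $\ell+1$ makes $T_{\ell+1}$ steps for each step of level $\ell$, so $T_{\ell+1}$ measures the separation of their time scales.

### 3.3. Convergence for bi-level problems

We understand (1.1) as a minimization over all feasible pairs $(x,y)\in Q_1\times Q_2$. A smooth function is *non-flat* at a point if some derivative of positive order is nonzero there. A nonconstant analytic function is non-flat everywhere.

**Assumption 3.1.**

1. For every $x\in Q_1$, the global minimizers of $G(x,\cdot)$ on $Q_2$ are interior points at which $G(x,\cdot)$ is non-flat.
2. Problem (1.1) has a unique solution $(x^*,y^*)$, and $x^*$ is interior. The point $y^*$ is the only global minimizer of $G(x^*,\cdot)$, and $\nabla_y^2G(x^*,y^*)$ is positive definite.
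3. The function $x\mapsto F(x,\rho(x))$ has a positive definite Hessian at $x^*$. Here $\rho$ is the response, which is unique and smooth near $x^*$ by item 2.

**Theorem 3.2.** *Under Assumption 3.1, for every sufficiently large $k$ there are $C,c,\delta_*>0$ with the following property. For $\delta\le\delta_*$, any parameters as in §3.2 and any initial positions, the output $(X,Y)$ of Algorithm 1 satisfies*
$$
\mathbb P\big(|X-x^*|+|Y-y^*|>C\Lambda\delta\big)\le\delta+e^{-c\Lambda}.
$$

This is the case $L=2$ of Theorem 4.2, whose proof is given in Appendix B.

**Remark 3.3.** Uniqueness and nondegeneracy are required only at $x^*$. Elsewhere the follower may have several global minimizers, or a continuum of them. Local minimizers are unrestricted at both levels.

The theorem covers both problems of Proposition 2.1 on $[-1,1]\times[-2,2]$. On the same boxes it covers
$$
F=10(x-\tfrac12)^2+y,\qquad G=(y^2-1)^2-xy,
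$$
where the response jumps from $-1$ to $1$ at $x=0$.

## 4. Convergence for multi-level optimization

### 4.1. The general result

Let $\Sigma_{L+1}(z)$ consist of the empty vector. For $\ell=L,\dots,1$ and $z\in P_\ell$, define the solution set and the reduced objective by
$$
\Sigma_\ell(z)=\operatorname*{argmin}_{(y,w)}\{F_\ell(z,y,w):y\in Q_\ell,\ w\in\Sigma_{\ell+1}(z,y)\},
$$
$$
f_\ell(z,y)=\inf_{w\in\Sigma_{\ell+1}(z,y)}F_\ell(z,y,w).
$$
Level $\ell$ is *regular at $z$* if $\Sigma_\ell(z)$ is a single point $(y,w)$ and $f_\ell(z,\cdot)$ is smooth near $y$, with positive definite Hessian at $y$. Level $L+1$ is regular everywhere by convention.

**Assumption 4.1.** Level 1 is regular. For all $\ell\le L$, $z\in P_\ell$ and $(y,w)\in\Sigma_\ell(z)$:

- (a) $y$ is an interior point of $Q_\ell$;
- (b) level $\ell+1$ is regular at $(z,y)$;
- (c) $f_\ell(z,\cdot)$ is non-flat at $y$.

By (b) and Lemma B.1, $f_\ell$ is smooth near $(z,y)$, so (c) is meaningful. Ties and jumps are allowed at every lower level, provided that no optimal decision sits exactly at a tie or a degeneracy of the next level. For $L=2$ this is Assumption 3.1.

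Let $\mathtt{error}$ denote the distance between the output of Algorithm 1 and the unique point of $\Sigma_1$.

**Theorem 4.2.** *Let $L\ge1$ and let Assumption 4.1 hold. For every sufficiently large $k$ there are $C,c,\delta_*>0$ such that, for $\delta\le\delta_*$, any parameters as in §3.2 and any initial positions,*
$$
\mathbb P(\mathtt{error}>C\Lambda\delta)\le\delta+e^{-c\Lambda}.
$$

**Corollary 4.3.** *In this setting the following hold for small $\delta$ and $\varepsilon$.*

1. *If level 1 uses (C), then $\mathbb E[\mathtt{error}]\le C\delta(\log\frac1\delta)^2$, uniformly in $T_1\ge\delta^{-k}$.*
2. *If all levels use (D), with $\delta=\varepsilon^2$ and $\Lambda=(\log\log\frac1\delta)^2$, then $\mathtt{error}\le\varepsilon$ with probability at least $1-1/\log\frac1\varepsilon$. The total number of evaluations of $F_1,\dots,F_L$ is at most*
$$
C\,(\log\tfrac1\varepsilon)^L\,(\log\log\tfrac1\varepsilon)^{2kL}.
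$$

*Proof.* Apply Theorem 4.2. For item 1, use that the error is bounded. For item 2, the number of evaluations is $\sum_{\ell}\prod_{i\le\ell}M_i(T_i+1)$. ∎

### 4.2. The strategy of the proof

Laplace's principle gives no global information about a swarm of two particles. We use instead a gap between two time scales.

First, the noise is proportional to the spread of the swarm, so the spread can double in one step with a fixed probability. A swarm with floor $\theta$ therefore visits the best well within a time polynomial in $1/\theta$. This is the mechanism behind the power tails of random affine recursions [22]. Lemma A.1 proves it for *arbitrary* adapted weights, so it is unaffected by discontinuities or by errors of the followers.

Second, leaving the best well takes much longer than any such polynomial. The best particle is itself noisy, and each change of best particle may enlarge the spread. However, a change of best particle typically also lowers the best value by an amount on the scale of the floor, and this gain pays for the larger spread (Lemma A.2). The exponential drift argument follows Hajek [21]. Combining progress with a penalty on the step size in one potential is an idea from the analysis of evolution strategies [2].

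Finally, we do not ask a follower near a tie to select the right minimizer. The induction over levels carries two statements: every output is close to the *graph* of $\Sigma_\ell$, and it is highly accurate at regular points. The first prevents a poor decision from appearing optimal. The second allows nearly optimal decisions to be ranked correctly.

## 5. Dependence on the parameters

**Swarm sizes.** No relation between the swarm sizes is needed for convergence. When the calls are made sequentially, $2L$ active particles suffice. One particle per swarm does not, since its motion ignores the objective.

**The factor $\kappa$.** With $\kappa=1$, frozen $x$ and constant floor $\delta$, the transition law of the followers dominates a multiple of Lebesgue measure. By Doeblin's theorem they have a unique invariant measure, the discrete counterpart of the measure used for averaging in [1]. Suppose that $G(x,\cdot)$ has a unique global minimizer, which is interior and nondegenerate, and that $\alpha\ge\delta^{-k}$. Corollary 4.3 with $L=1$ shows that the stationary consensus point is at mean distance $O(\delta\log^2\frac1\delta)$ from this minimizer.

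**Time horizons.** Use (C) with $T_1=\lceil\delta^{-k}\rceil$ for the leader and (D) for the follower. Then $T_2=O((\log T_1)^{2k+1})$, which justifies the choice of much shorter follower runs made empirically in [1]. The decreasing floor is essential here, as the next result shows.

**Proposition 5.1.** *Let $L=1$, and let $y^\circ$ be an interior local minimizer of $F_1$ with positive definite Hessian. There are $c,k>0$ such that the following holds. Start all particles at $y^\circ$, with constant floor $\delta$ and $\alpha\ge\delta^{-k}$. With probability tending to one as $\delta\to0$, they all stay within $\sqrt\delta$ of $y^\circ$ for $\lfloor\delta^{-c}\rfloor$ steps.*

The proof is at the end of Appendix B.

## 6. Summary and conclusion

Once each particle is weighted with its own response, multiscale CBO solves nonconvex multi-level problems globally, with swarms of fixed size and a fixed time step. A decreasing noise floor gives almost linear convergence at each level.

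The results are asymptotic in the accuracy for a fixed problem. The constants and the exponent $k$ are not optimized, and no polynomial dependence on the dimension is claimed. In particular, the equal floors and very short inner loops in the experiments of [1] are not covered. Three cases remain open: the continuous-time system, optimal decisions on the boundary, and optimal decisions at a tie of the next level.

## Appendix A. A single swarm with inexact weights

Fix $Q,M,a,s$. Let $(Y_n,\pi_n)$ be adapted to a filtration $(\mathcal F_n)$ and satisfy (2.1), with $\xi_{n+1}$ independent of $\mathcal F_n$. The weights are otherwise arbitrary.

### A.1. Exploration

**Lemma A.1.** *There are $t_0,c,p_0>0$, depending only on $Q,M,a,s$, with the following property. Let $0<t<t_0$, $t\le\theta_n$ and $J=\lceil\log_2(t_0/t)\rceil+2$. For every Borel set $A\subset Q$,*
$$
\mathbb P\big(Y^j_{n+J}\in A\text{ for some }j\mid\mathcal F_n\big)\ge c\,t^{p_0}\operatorname{Leb}(A).
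$$

*Proof.* Let $L_Q$ be the shortest side of $Q$, and put $t_0=\min\{1,L_Q/(16M)\}$. Call a swarm *$t$-separated* if any two particles differ by at least $t$ in every coordinate.

*Step 1: doubling.* Suppose that $t\le t_0$, and that the floor is at least $t$ or the swarm is $t$-separated. Fix a coordinate, with range $I$. All particles except at most one have noise amplitude $\varsigma\in[st/2,C]$ in this coordinate. Call them *free*.

Before projection, the new coordinate of a free particle is Gaussian, with mean in $I$ because $a\le1$. The interval $I$ contains an interval that has this mean as an endpoint and has length
$$
\min\{L_Q/2,\ 16M\varsigma/s\}\ge8Mt.
$$
On it the density is at least $c/\varsigma$. The points within $2t$ of $M-1$ prescribed points cover at most half of it. So the particle lands at distance at least $2t$ from those points with probability bounded below.

The new coordinates are conditionally independent. In each coordinate, reveal the exceptional particle first and then the free ones in turn. It follows that the next swarm is $2t$-separated with probability at least some $c_1\in(0,1)$. After $J-2$ steps it is $t_0$-separated with probability at least $c_1^{J-2}\ge ct^{p_0}$.

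*Step 2: two clusters.* From a $t_0$-separated swarm, every free coordinate has density bounded below on all of $I$. With probability bounded below, the next swarm therefore satisfies
$$
|Y^1_i-Y^2_i|\ge L_Q/4,\qquad|Y^j_i-Y^2_i|\le L_Q/16\qquad(j\ge2,\ i\le d).
$$
Indeed, if particle 1 is exceptional, place the others in an interval of length $L_Q/16$ at the end of $I$ farther from it. Otherwise reveal the exceptional particle, or particle 2 if there is none. Place the remaining particles $j\ge2$ in an interval of length $L_Q/16$ containing it, and particle 1 in such an interval at the farther end.

*Step 3: landing.* For this swarm, if $\pi^1\ge\frac12$ then $|v_i-Y_i^2|\ge3L_Q/32$ for all $i$. If $\pi^1<\frac12$ then $|v_i-Y_i^1|\ge3L_Q/32$ for all $i$. In either case, the next position of one particle has density bounded below on $Q$. ∎

### A.2. Confinement

Let $K\ge1$ and $0\le h_0<h$. A *landscape* with these constants is a function $g\in C^2(\mathbb R^d)$ with the following properties.

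- **(L1)** $\min g=0$ and $\|\nabla^2g\|\le K$. The set $\{g\le2h\}$ lies in $Q$, at distance at least $1/K$ from $\partial Q$.
- **(L2)** $|\nabla g|^2\ge g/K$ on $\{h_0\le g\le h\}$. If $h_0=0$, there is also a point $y^\circ$ with $|y-y^\circ|^2\le Kg(y)$ on $Q$.
- **(L3)** $\operatorname{Leb}\{g\le2h,\ |g-t|\le\eta\}\le K\eta^{1/K}$ for all $t\in\mathbb R$ and $\eta\in(0,1]$.

Put $r=0$ if $h_0=0$, and $r=(\sqrt{h_0}+\sqrt h)/2$ otherwise. In the rest of this appendix, constants depend only on $Q,M,a,s,K,h_0,h$.

The *best* particle $b$ of a swarm is the smallest index minimizing $g(Y^j)$. By (2.2), we can fix $q\in(0,1]$ such that $\varrho:=\mathbb E|1-a+s\xi|^q<1$. For constants $B\ge1$ and $\zeta\in(0,1]$, define
$$
u(y)=\Big(B^2+\frac{g(y)}{\theta^2}\Big)^{1/2},\qquad S=\sum_{j,i}\Big|\frac{Y^j_i-Y^b_i}{\theta}\Big|^q,
$$
$$
W_\theta(Y)=u(Y^b)-\frac r\theta+\zeta\log(1+S).
$$

**Lemma A.2.** *There are $B,\zeta,W_*,c,C,\theta_*>0$ with the following property. Let $Y'$ result from one step (2.1) applied to $(Y,v)$, with floor $\theta\le\theta_*$ and noise $\xi=(\xi^j)_j$. Assume $g(Y^b)\le h$ and $|v-Y^b|\le\theta^2$. Then there is a random variable $D$ such that*
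$$
W_\theta(Y')\le W_\theta(Y)+D,\qquad|D|\le C(1+|\xi|),
$$
*and $\mathbb ED\le-c$ if $W_\theta(Y)\ge W_*$.*

*Proof.* We choose $\zeta$ first, then $B$, then $W_*$ and $\theta_*\le1/B$. Constants in the proof are independent of $B$ and $\zeta$ unless indicated. Let $b'$ be the best particle of $Y'$.

*The best value.* Property (L1) gives $|\nabla g|^2\le2Kg$. Differentiating $u$, we obtain
$$
\theta^2|\nabla u|^2\le K/2,\qquad\theta^2\|\nabla^2u\|\le K/B.
$$
Also $|\Pi y-y|\le K|y-Y^b|^2$ for all $y$, since the left side is at most $|y-Y^b|$ and vanishes when $|y-Y^b|\le1/K$. Hence
$$
|Y'^b-Y^b|\le C\theta(1+|\xi^b|),\qquad|Y'^b-Y^b-s\theta\xi^b|\le C\theta^2(1+|\xi^b|^2).
$$
With $\mathbf n=\theta\nabla u(Y^b)$, Taylor's formula gives
$$
A:=u(Y'^b)-u(Y^b)=s\,\mathbf n\cdot\xi^b+R,\qquad|R|\le\frac CB(1+|\xi^b|^2).\tag{A.1}
$$
Thus $\mathbb EA\le C/B$, and the gradient bound gives $|A|\le C(1+|\xi^b|)$. The best value of $u$ changes by $A-\Gamma$, where $\Gamma:=u(Y'^b)-u(Y'^{b'})\ge0$.

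*The spread.* Let $S'$ be the sum $S$ for the swarm $Y'$, and let $\tilde S$ be the same sum with the old index $b$ in place of $b'$. Write $e=(Y^j_i-Y^b_i)/\theta$. The projection is 1-Lipschitz in each coordinate, so
$$
|Y'^j_i-Y'^b_i|/\theta\le\big|(1-a)e+s|e|\xi^j_i\big|+C(|\xi_i^j|+|\xi_i^b|).
$$
Subadditivity of $t\mapsto t^q$ and symmetry of the noise yield
$$
\mathbb E\tilde S\le\varrho S+C_0,\qquad\tilde S\le C(1+|\xi|)(1+S),
$$
and
$$
S'\le\tilde S+M\sum_i\Big|\frac{Y'^{b'}_i-Y'^b_i}{\theta}\Big|^q\le(M+1)\tilde S.\tag{A.2}
$$
Set $Z=(\tilde S-S)/(1+S)$ and $c_0=(1-\varrho)/2$. Then $\mathbb EZ\le C_0$, and there is $S_0$ such that $\mathbb EZ\le-c_0$ whenever $S\ge S_0$. By $\log t\le t-1$, the variable
$$
D=A-(\Gamma\wedge1)+\zeta\big(Z+M\mathbf 1_{\{b'\ne b\}}\big)\tag{A.3}
$$
has the first two required properties. It remains to obtain a negative mean.

*Case 1: $g(Y^b)\ge\max\{h_0,B^2\theta^2\}$.* By (L2), $|\mathbf n|^2\ge1/(8K)$.

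Suppose first that $S\le S_0$, and fix $j\neq b$. On $\{|\xi^j|\le1\}$ we have $u(Y'^j)\le u(Y^b)+C_1$. Independently, with probability bounded below, $\xi^b$ lies in the unit ball centered at
$$
\big(1+(C_1+2)\sqrt{8K}/s\big)\,\mathbf n/|\mathbf n|.
$$
There (A.1) gives $A\ge C_1+1$ for large $B$. Thus $\mathbb P(\Gamma\ge1)\ge c_1>0$, and
$$
\mathbb ED\le C/B-c_1+\zeta(C_0+M).\tag{A.4}
$$

Suppose next that $S>S_0$. On $\{b'\ne b\}$ we have $\Gamma=A-A'$, where $A'=\min_{j\ne b}u(Y'^j)-u(Y^b)$ is independent of $\xi^b$. The density of $s\,\mathbf n\cdot\xi^b$ is bounded. For $\epsilon\in(0,1]$, therefore,
$$
\begin{aligned}
\mathbb P(b'\ne b)&\le\mathbb P(\Gamma\ge\epsilon)+\mathbb P(|s\,\mathbf n\cdot\xi^b-A'|\le2\epsilon)+\mathbb P(|R|>\epsilon)\\
&\le\frac{\mathbb E[\Gamma\wedge1]}\epsilon+C_2\epsilon+\frac C{B\epsilon}.
\end{aligned}
$$
Fix $\epsilon$ with $MC_2\epsilon\le c_0/4$. Then fix $\zeta$ with $\zeta M\le\epsilon$ and $\zeta(C_0+M)\le c_1/2$. The term $-(\Gamma\wedge1)$ in (A.3) absorbs the first term of this bound, and
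$$
\mathbb ED\le C/B-\tfrac34\zeta c_0.\tag{A.5}
$$
We now fix $B$ so large that the right sides of (A.4) and (A.5) are negative, and that (A.1) gives $\mathbb EA\le\zeta c_0/4$.

*Case 2: $h_0=0$ and $g(Y^b)<B^2\theta^2$.* Here $u(Y^b)\le2B$. By (L2), both $Y'^b$ and $Y'^{b'}$ lie within $\sqrt K\,\theta\,u(Y'^b)$ of $y^\circ$. The first inequality in (A.2) gives $S'\le\tilde S+C_B(1+|\xi|)$. In place of (A.3) we may therefore take
$$
D=A+\zeta Z+\zeta\,\frac{C_B(1+|\xi|)}{1+S}.
$$
For large $W_*$, the inequality $W_\theta(Y)\ge W_*$ forces $S$ to be so large that $\mathbb ED\le-\zeta c_0/2$.

*Case 3: $h_0>0$ and $g(Y^b)<\max\{h_0,B^2\theta^2\}$.* For small $\theta$ the maximum is $h_0$, and
$$
W_\theta(Y)\le B-(r-\sqrt{h_0})/\theta+\log(1+C/\theta)<0.
$$
Nothing is required of the mean in this case. ∎

Let $b_n$ be the best particle at time $n$, put $W_n=W_{\theta_n}(Y_n)$, and define
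$$
E_n=\{g(Y_n^{b_n})>h\}\cup\{|v_n-Y_n^{b_n}|\le\theta_n^2\}.
$$
By the definition of $W_n$,
$$
W_n\le\Lambda\quad\Longrightarrow\quad g(Y_n^{b_n})^{1/2}\le r+\Lambda\theta_n.\tag{A.6}
$$

**Lemma A.3.** *There are $\mu\in(0,1]$ and $C$ such that the following holds for sufficiently small $\theta_0$. Suppose $1\le\theta_n/\theta_{n+1}\le e^{\theta_0}$ for all $n$, and $1\le\Lambda\le\theta_0^{-1/2}$. For every stopping time $\nu$, on $\{\nu\le T\}$,*
$$
\mathbb P\Big(E_\nu\cap\dots\cap E_T\cap\Big\{\max_{\nu\le n\le T}W_n>\Lambda\Big\}\,\Big|\,\mathcal F_\nu\Big)\le(e^{\mu W_\nu}+CT)\,e^{-\mu\Lambda}.
$$

*Proof.* For $t\ge1$ we have $W_{\theta/t}\le tW_\theta$, using $1+t^qS\le(1+S)^t$. On $E_n\cap\{W_n\le\Lambda\}$, Lemma A.2 applies by (A.6), since $r+\sqrt{\theta_0}\le\sqrt h$. With $t=\theta_n/\theta_{n+1}\in[1,1+2\theta_0]$, it gives
$$
W_{n+1}\le t(W_n+D)\le W_n+2\sqrt{\theta_0}+tD.
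$$
If $W_n\ge W_*$, the bounds on $D$ imply
$$
\mathbb E[e^{\mu tD}\mid\mathcal F_n]\le1-c\mu+C\mu^2\le e^{-c\mu/2}
$$
for a small fixed $\mu$. This absorbs the factor $e^{2\mu\sqrt{\theta_0}}$ when $\theta_0$ is small. If $W_n<W_*$, then $\mathbb E[e^{\mu W_{n+1}}\mid\mathcal F_n]\le C$. In both cases,
$$
\mathbb E[e^{\mu W_{n+1}}\mid\mathcal F_n]\le e^{\mu W_n}+C.
$$
Let $\nu'$ be the first $n\ge\nu$ at which $W_n>\Lambda$, or $E_n$ fails, or $n=T$. Then $\mathbb E[e^{\mu W_{\nu'}}\mid\mathcal F_\nu]\le e^{\mu W_\nu}+CT$. The event in the statement implies $W_{\nu'}>\Lambda$, so Markov's inequality completes the proof. ∎

**Proposition A.4.** *Put $p=p_0+d+2$. Suppose that $\theta_0$ is sufficiently small, and that*
$$
1\le\theta_n/\theta_{n+1}\le\exp(\theta_0^p),\qquad T\ge\theta_0^{-p},\qquad1\le\Lambda\le\theta_0^{-1/2}.
$$
*Then, for any initial swarm,*
$$
\mathbb P\Big(E_1\cap\dots\cap E_T\cap\big\{g(Y_T^{b_T})^{1/2}>r+\Lambda\theta_T\big\}\Big)\le CTe^{-\mu\Lambda}.
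$$

*Proof.* Put $t=\theta_0/3$, so that $\theta_n\ge t$ for $n\le\theta_0^{-p}$. Let $\nu\ge1$ be the first time at which a particle lies within $t$ of a fixed zero of $g$. Apply Lemma A.1 on successive blocks of $J=O(\log\frac1{\theta_0})$ steps. This gives
$$
\mathbb P(\nu>\theta_0^{-p})\le\exp\big(-c\,\theta_0^{p_0+d}\lfloor\theta_0^{-p}/J\rfloor\big)\le e^{-1/\theta_0}\le e^{-\mu\Lambda}.
$$
If $\nu\le\theta_0^{-p}$, then at time $\nu$ we have $g(Y^{b})\le K\theta_\nu^2$ and $S\le C/\theta_0$. Hence $e^{\mu W_\nu}\le C/\theta_0\le CT$. Now apply Lemma A.3 and (A.6). ∎

### A.3. Selection of the best particle

Suppose now that $\pi_n^j\propto\exp(-\alpha\hat g_n^j)$ for some scores $\hat g_n^j$. Let $\delta\le\inf_n\theta_n$, $k\ge1$ and $\alpha\ge\delta^{-k}$. Call the scores *accurate at time $n$* if
$$
\big|\min\{\hat g^j_n,2h\}-\min\{g(Y^j_n),2h\}\big|\le\eta:=\delta^{k/2}\qquad\text{for all }j.
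$$

**Lemma A.5.** *For small $\delta$ and each $n\ge1$, the following holds outside an event of probability at most $C\delta^{k/(2K)-d}$. If the scores are accurate at time $n$, then $E_n$ occurs. If in addition $g(Y_n^{b_n})\le h$, then $\pi_n^{b_n}\ge1-\delta^3$.*

*Proof.* Exclude the event that two particles lie in $\{g\le2h\}$ and have values of $g$ within $3\eta$ of each other. Given $\mathcal F_{n-1}$, the particles are independent, and their densities in the interior of $Q$ are at most $(s\delta)^{-d}$. By (L3), this event has the stated probability bound.

If $g(Y_n^{b_n})>h$, then $E_n$ holds by definition. Otherwise, as $3\eta\le h$, accuracy gives
$$
\hat g_n^{b_n}\le g(Y_n^{b_n})+\eta,\qquad\hat g_n^j\ge g(Y_n^{b_n})+2\eta\quad(j\ne b_n).
$$
So $1-\pi_n^{b_n}\le Me^{-\alpha\eta}\le\delta^3$, and $|v_n-Y_n^{b_n}|\le\delta^3\operatorname{diam}Q\le\theta_n^2$. ∎

## Appendix B. Proof of Theorem 4.2 and Proposition 5.1

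### B.1. The structure of the hierarchy

Let Assumption 4.1 hold. Write $\mathcal G_\ell$ for the graph of $\Sigma_\ell$, $m_\ell(z)$ for the optimal value at level $\ell$, and $\mathcal R_\ell\subset P_\ell$ for the set of regular points. On $\mathcal R_\ell$, write $\Sigma_\ell(z)=\{\rho_\ell(z)\}$. At a boundary point of a box, smoothness means that there is a local smooth extension.

**Lemma B.1.** *The sets $\Sigma_\ell(z)$ are nonempty, $\mathcal G_\ell$ is compact, and $m_\ell$ is continuous. The set $\mathcal R_\ell$ is relatively open, and $\rho_\ell$ is smooth on it.*

*Proof.* We use downward induction, the claims about $\Sigma_{L+1}$ being trivial. The feasible set at level $\ell$ is nonempty and compact, so $\Sigma_\ell(z)\ne\emptyset$.

Let $(y_0,w_0)\in\Sigma_\ell(z_0)$. By (b), near $(z_0,y_0)$ the function $f_\ell(z,y)=F_\ell(z,y,\rho_{\ell+1}(z,y))$ is smooth. Hence $\limsup_{z\to z_0}m_\ell(z)\le m_\ell(z_0)$. Every limit of solutions as $z\to z_0$ is feasible at $z_0$, because $\mathcal G_{\ell+1}$ is closed, and is therefore optimal. This proves that $\mathcal G_\ell$ is closed and $m_\ell$ is continuous.

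If $z_0$ is regular, then for $z$ near $z_0$ all optimal $y$ lie in a small ball around $y_0$. On that ball, level $\ell+1$ is regular and $f_\ell(z,\cdot)$ is strongly convex. Thus $z$ is regular, and the implicit function theorem gives the smoothness of $\rho_\ell$. ∎

Below we use Sard's theorem and the following sublevel estimate [20]. If $|\phi^{(j)}|\ge c>0$ on an interval for some $j\ge1$, then on that interval
$$
\operatorname{Leb}\{|\phi|\le\eta\}\le C_j(\eta/c)^{1/j}.\tag{B.1}
$$

**Lemma B.2.** *Fix $\ell\le L$, $z_0\in P_\ell$ and $\epsilon>0$. There are a compact neighborhood $V$ of $z_0$ in $P_\ell$, an open set $U$ with $\bar U\subset\operatorname{int}Q_\ell$, a number $\epsilon'>0$, and landscapes $(g_z)_{z\in V}$ on $Q_\ell$ with common constants $K,h_0,h$, such that for all $z\in V$:*

1. *$V\times\bar U\subset\mathcal R_{\ell+1}$.*
2. *$\min\{g_z,2h\}=\min\{f_\ell(z,\cdot)-m_\ell(z),2h\}$ on $U$, and $g_z>2h$ outside $U$.*
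3. *$F_\ell(z,y,w)\ge m_\ell(z)+4h$ if $y\in Q_\ell\setminus U$ and $\operatorname{dist}((z,y,w),\mathcal G_{\ell+1})\le\epsilon'$.*
4. *If $g_z(y)\le h$, then $(z,y,\rho_{\ell+1}(z,y))$ is within $\epsilon/2$ of $\mathcal G_\ell$.*

*If $z_0\in\mathcal R_\ell$, one can take $h_0=0$ and $U$ a ball.*

*Proof.* The optimal $y$ at $z_0$ form a compact set. By (a)–(c) and Lemma B.1, we can cover it by finitely many small open balls, with union $U$, and choose $V$ so that item 1 holds. We can also arrange that on each ball some directional derivative $\partial_e^jf_\ell(z,\cdot)$, with $j\ge1$, is bounded away from zero uniformly in $z\in V$. If $z_0$ is regular, we take a single ball on which $f_\ell(z,\cdot)$ is uniformly strongly convex.

Item 3 holds for small $V$, $h$ and $\epsilon'$. Otherwise, passing to a limit would give a solution at $z_0$ with $y\notin U$. In particular, for $z\in V$ all optimal $y$ lie in $U$.

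By compactness of $V\times\bar U$, after decreasing $h$, the conclusion of item 4 holds whenever $y\in\bar U$ and $f_\ell(z,y)-m_\ell(z)\le h$. All these properties persist when $V$ or $h$ is decreased.

Suppose that $z_0$ is not regular. By Sard's theorem, the critical values of $f_\ell(z_0,\cdot)-m_\ell(z_0)$ on $\bar U$ form a compact null set. Decrease $h$ and choose $h_0\in(0,h)$ so that $[h_0,h]$ avoids this set. After shrinking $V$, the gradient $\nabla_yf_\ell$ is bounded away from zero on
$$
\{(z,y)\in V\times\bar U:\ h_0\le f_\ell(z,y)-m_\ell(z)\le h\}.
$$

In both cases, take a smooth nondecreasing $\chi$ with $\chi(t)=t$ for $t\le2h$ and $\chi$ constant on $[3h,\infty)$. Define
$$
g_z=\chi\big(f_\ell(z,\cdot)-m_\ell(z)\big)\ \text{ on }U,\qquad g_z=\chi(3h)\ \text{ elsewhere}.
$$
By item 3, $g_z$ is constant near $\partial U$. So it is smooth, and (L1) and items 2 and 4 hold. Property (L2) follows from strong convexity in the regular case, and from the gradient bound otherwise. Property (L3) follows from (B.1), applied in each ball along lines parallel to $e$, and Fubini's theorem. ∎

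### B.2. Induction over the levels

Theorem 4.2 is the case $\ell=1$, $A=P_1$ of the following statement.

**Proposition B.3.** *Let $\epsilon>0$, and let $A\subset\mathcal R_\ell$ be compact. For every sufficiently large $k$ there are $C,c,\delta_*>0$ such that the following holds for $\delta\le\delta_*$ and all $z\in P_\ell$. Conditionally on everything computed before the call, with probability at least $1-\delta_\ell-e^{-c\Lambda}$, the output $o$ of $\mathsf{Solve}_\ell(z)$ satisfies*
$$
\operatorname{dist}((z,o),\mathcal G_\ell)\le\epsilon,\qquad\text{and}\qquad|o-\rho_\ell(z)|\le C\Lambda\delta_\ell\ \text{ if }z\in A.\tag{B.2}
$$

*Proof.* The statement is trivial at level $L+1$. Assume it at level $\ell+1$.

Cover $P_\ell$ by finitely many neighborhoods $V$ from Lemma B.2, choosing those centered at non-regular points to be disjoint from $A$. This cover does not depend on $k$ or $\delta$. It suffices to prove the claim uniformly for $z$ in one such $V$.

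Let $p$ be the exponent of Proposition A.4 for level $\ell$. Take
$$
k\ge2K(p+d_\ell+2),\tag{B.3}
$$
and large enough for the induction hypothesis with tolerance $\epsilon'$ and compact set $V\times\bar U$. Call a run of $\mathsf{Solve}_{\ell+1}$ *successful* if it satisfies the corresponding version of (B.2).

*The time window.* Under (C), we consider only the last $H=\lceil\delta_\ell^{-p}\rceil$ steps, and relabel their times as $0,\dots,H$. Under (D), we take $H=T_\ell$, and then $\theta_0=\Lambda^{-2}$. Since $k\ge2p$, the hypotheses of Proposition A.4 hold with $T=H$ in both cases, for small $\delta$. By (3.1) and the choice of $\Lambda$ under (C), we also have
$$
\theta_H=\delta_\ell,\qquad H\le2\delta_\ell^{-p},\qquad\log H\le C\sqrt\Lambda.\tag{B.4}
$$
Let $\mathcal F_n$ contain all computations up to and including the weights at time $n$.

*The scores.* Subtracting a common constant does not change the weights, so we may use the scores
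$$
\hat g_n^j=F_\ell(z,Y_n^j,w_n^j)-m_\ell(z).
$$
Suppose that the run producing $w_n^j$ is successful. If $Y_n^j\in U$, then
$$
|\hat g_n^j-(f_\ell(z,Y_n^j)-m_\ell(z))|\le C\Lambda\delta_{\ell+1}=C\Lambda\delta_\ell^k\le\delta_\ell^{k/2}.
$$
If $Y_n^j\notin U$, then both $\hat g_n^j$ and $g_z(Y_n^j)$ exceed $2h$, by items 2 and 3 of Lemma B.2. Hence, when all runs at time $n$ are successful, the scores are accurate for $g_z$ in the sense of §A.3, with $\delta_\ell$ in place of $\delta$.

*The exceptional events.* We exclude three events: an unsuccessful run in the window, the events of Lemma A.5 for $1\le n\le H$, and the event of Proposition A.4. Their total probability is at most
$$
M_\ell(H+1)\big(\delta_\ell^k+e^{-c\Lambda}\big)+CH\delta_\ell^{k/(2K)-d_\ell}+CHe^{-\mu\Lambda}.
$$
By (B.3) and (B.4), this is at most $\delta_\ell+e^{-c'\Lambda}$ for some $c'>0$ and small $\delta$.

*The output.* Outside these events, $E_1,\dots,E_H$ all occur. The final best particle $y$ therefore satisfies
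$$
g_z(y)^{1/2}\le r+\Lambda\delta_\ell\le\sqrt h.
$$
So $y\in U$, its weight is at least $1-\delta_\ell^3$, and its computed response is within $C\Lambda\delta_\ell^k$ of $\rho_{\ell+1}(z,y)$. Consequently,
$$
|o-(y,\rho_{\ell+1}(z,y))|\le C\delta_\ell^2.
$$
Item 4 of Lemma B.2 now gives the first part of (B.2).

If $z\in A$, then $V$ is centered at a regular point, so $h_0=r=0$. By (L2), $|y-y^\circ|\le\sqrt K\Lambda\delta_\ell$, where $\rho_\ell(z)=(y^\circ,\rho_{\ell+1}(z,y^\circ))$. The map $\rho_{\ell+1}(z,\cdot)$ is Lipschitz on the ball $U$, uniformly in $z\in V$. This gives the second part of (B.2). ∎

### B.3. Proof of Proposition 5.1

Cut off $F_1-F_1(y^\circ)$ on a small ball around $y^\circ$, as in Lemma B.2. This gives a landscape $g$ with $h_0=0$ that equals $F_1-F_1(y^\circ)$ near $y^\circ$. Run an auxiliary swarm with objective $g$, using the same initial positions and noise. For this swarm, $W_0=B$, the event $E_0$ holds, and the scores are exact.

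Take $k\ge2K(d+2)$, $\Lambda=\frac{\zeta q}4\log\frac1\delta$ and $T=\lfloor\delta^{-c}\rfloor$ with $c=\mu\zeta q/8$. By Lemmas A.3 and A.5, we have $W_n\le\Lambda$ for all $n\le T$, outside an event of probability at most
$$
CT\big(\delta^{\mu\zeta q/4}+\delta^2\big)\longrightarrow0.
$$
The bound $W_n\le\Lambda$ places the best particle within $\sqrt K\Lambda\delta$ of $y^\circ$. It also gives $S\le\delta^{-q/4}$, so every other particle is within $C\delta^{3/4}$ of the best one.

For small $\delta$, all auxiliary particles thus stay within $\sqrt\delta$ of $y^\circ$. There the two objectives differ by a constant, so the two swarms coincide up to time $T$. ∎
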